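# Exact Convex Quartic Minimization Is Not Strongly Polynomial in the Four-Operation Arithmetic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

One Moore–Penrose step minimizes a convex quadratic that has a minimizer, even if its Hessian is singular. We ask whether convex quartics admit a comparable finite method, when the task is only to decide whether the minimum is at most a given number. The data are rational and are accessed only through $+,-,\times,\div$ and comparisons. We prove unconditionally that an algorithm whose numbers keep polynomial size needs $2^{\Omega(n)}$ operations in the worst case in dimension $n$. In this model there is therefore no strongly polynomial algorithm for this problem, nor for second-order cone or semidefinite feasibility. If numbers of any size are allowed, a polynomial operation count is still impossible under any one of three hypotheses: the $\tau$-conjecture, the ultimate hardness of factorials, or the hardness of factoring unbalanced products of two primes.

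## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is a convex polynomial that attains its minimum. Its gradient is $g$, and its Hessian $H$ may be singular everywhere.

If $f$ is quadratic, the Moore–Penrose step $-H^+g$ solves (1.1) by linear algebra alone. For other functions, regularized Newton methods converge quadratically under a local error bound [2], and superlinearly under weaker conditions [3]. The method of [1] adds two corrections to each regularized step. It is tested on a chain of quadratic and quartic terms. With weights and a linear term added, that test function is

$$f(x)=\sum_{i=1}^{n-1}\Big[\frac{\beta_i}{2}(x_i-x_{i+1})^2+\frac{\alpha_i}{12}(x_i-x_{i+1})^4-c_i(x_i-x_{i+1})\Big]. \tag{1.2}$$

Can further corrections, or any other device, make the case $\alpha_i>0$ finite in the same way as the case $\alpha_i=0$? The minimizer is usually irrational, so we ask only for the answer to the *threshold problem*

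$$\text{is }\ \min f\le t\,? \tag{1.3}$$

We call an algorithm *strongly polynomial*, as in [4], if it has three properties:

- It uses only the four arithmetic operations and comparisons.
- Its operation count is polynomial in the number of input numbers.
- On rational inputs, all its numbers have size polynomial in the input size.

Rounding, root extraction and access to numerators and denominators are not among the operations. Dropping the size requirement and allowing real data and constants gives polynomial time in the real number model [6]. This is the setting of Smale's ninth problem on linear programming [5].

Slot, Steurer and Wiedmer [7] minimize convex polynomials approximately in polynomial time and leave the complexity of (1.3) open. Ramana [8] showed that semidefinite feasibility lies in $\mathrm{NP}\cap\mathrm{coNP}$ in the real number model. Porkolab and Khachiyan [9] solve it with polynomially many operations when the number of variables is fixed. Renegar [10] and Hochbaum [11] proved that the cost of *approximating* a solution must depend on the accuracy. Their bounds do not apply to (1.3), which takes a bounded number of operations in each fixed dimension.

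Optimal values are known to have large algebraic degree [12]. Large degree gives lower bounds in Koiran's weak model, where degrees are bounded by definition [13]. It does not by itself exclude a strongly polynomial algorithm. Such an algorithm might evaluate a polynomial of degree $3^n$ only where it vanishes, or only on inputs that already have $3^n$ digits.

We close this gap and prove the following.

1. For (1.2) with $\alpha_i=\beta_i=1$, every algorithm in the above model whose numbers have polynomial size needs $2^{\Omega(n)}$ operations in the worst case to decide (1.3). Hence convex quadratic, second-order cone and semidefinite feasibility are not strongly polynomial (Theorem 3.1 and Corollary 3.1).
2. Let $\alpha_i,\beta_i>0$ be inputs, and allow numbers of any size. Newton's method decides (1.3) in $O(n(n+\log L))$ operations, given a bound $L$ on the size of the data. Under any of the three hypotheses in the abstract, no method achieves $n^{O(1)}(\log L)^{1-\eta}$ for a fixed $\eta>0$ (Theorems 3.2 and 3.3).

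To our knowledge these lower bounds are new. The main step shows that a test of high degree produces a long number on a *short* input. It adapts the determinant method of Bombieri and Pila [14]. Following the path of a generic input is a standard technique [6] [13].

The link between integer roots, factorials and factoring is due to Shub and Smale [15] and Lipton [16]. The hard problem of [15] is solved by bisection once order comparisons are allowed, so a different one is needed here. The upper bound follows Tiwari's argument for sums of square roots [17].

Section 2 defines the algorithms and proves two general bounds. Section 3 applies them to the test function and to conic problems. Section 4 discusses the limits of the results.

## 2. The Algorithms and Their Lower Bounds

We first describe the class of algorithms, then state the assumption on the problem, and then prove the bounds. Logarithms are to base 2, and $\mathbb N=\{1,2,\dots\}$.

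Let $\mathcal D\subseteq\mathbb Q^r$ be a set of data and let $V:\mathcal D\to\mathbb R$ be the optimal value. The threshold problem is to decide whether $V(c)\le t$ for an input $(c,t)\in\mathcal D\times\mathbb Q$.

In a fixed dimension, an algorithm with at most $T\ge1$ operations unfolds into a *tree* of depth at most $T$. Each inner node does one of three things:

- It applies $+,-,\times$ or $\div$ to inputs, earlier results or the constants $0,1$.
- It *tests* one such number and branches three ways on its sign.
- It tosses a coin.

The leaves say yes or no. The tree *decides* the problem on a set of inputs if, on each of them, no run divides by zero and the answer is correct with probability greater than $1/2$. Trees for different dimensions need not be related. Linear solves, Moore–Penrose steps, corrections and ratio tests all fit this description, provided that the regularization parameter is computed rationally, for example as $\mu\|g\|_1$.

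The *size* of a fraction $p/q$ in lowest terms is $\log\max(|p|,|q|)$. The size of a vector is the largest size of its entries. One operation on numbers of sizes $\sigma_1,\sigma_2$ gives size at most $\sigma_1+\sigma_2+1$. A function $S:\mathbb N\to\mathbb N$ is a *size bound* for a tree if, on inputs of size at most $L$, every number in every run, including the inputs, has size at most $S(L)$.

The result at a node is a rational function of $(c,t)$. Keeping numerator and denominator separately, without cancellation, takes at most four ring operations per node. Both have degree at most $2^T$, and the denominator is nonzero at every input whose run reaches the node. We discard nodes whose denominator is the zero polynomial, since they are never reached.

For a test, write the tested function in lowest terms as $F=P/Q$. The test is *critical at $z$* if a run on $z$ reaches it, $F(z)=0$, and $F$ is not identically zero.

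**Assumption 2.1.** There are integers $d,\delta,\ell\ge1$ and a polynomial map $\Gamma=(\gamma,w):\mathbb C^s\to\mathbb C^r\times\mathbb C$, with rational coefficients and degree at most $d$, such that:

(a) for all $u\in\mathbb N^s$, we have $\gamma(u)\in\mathcal D$ and $V(\gamma(u))=w(u)$;

(b) for all $c$ in a nonempty open subset of $\mathbb C^r$, the function $w$ takes at least $\delta$ values on $\gamma^{-1}(c)$;

(c) for all $u\in\mathbb N^s$, the size of $\Gamma(u)$ is at most $\ell+d\log\max_i u_i$.

Throughout we write

$$L_1=\ell+7d^2T. \tag{2.1}$$

The first lemma turns degree into size. The degree of a rational function of one variable is the larger of the degrees of its numerator and denominator in lowest terms.

**Lemma 2.1.** Let $\Psi\in\mathbb Q(y)$ have degree $D\ge1$. Suppose that $\Psi$ has no pole on the complex disc $|y|\le1$ and that $|\Psi|\le1$ there. Then one of the numbers

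$$\Psi\big(j/(16D^2)\big),\qquad j=1,\dots,2D,$$

has denominator at least $2^D$.

**Proof.** Put $J=2D$ and $q=4J^2=16D^2$. Let $\chi_1,\dots,\chi_J$ be the functions $y^i$ and $y^i\Psi(y)$ for $0\le i<D$, and set

$$G(\zeta)=\det\big[\chi_k(j\zeta)\big]_{j,k=1}^{J}.$$

We first show that $G(1/q)\ne0$. Otherwise there are polynomials $A,B$ of degree less than $D$, not both zero, such that $A+B\Psi$ vanishes at the $2D$ points $j/q$. After clearing the denominator of $\Psi$, this is a polynomial of degree at most $2D-1$, so it is zero. Then $B\neq0$, and $\Psi=-A/B$ has degree less than $D$, a contradiction.

Next, expand each $\chi_k$ in its Taylor series and expand the determinant by columns. A term that takes the same power of $y$ from two columns vanishes. Hence $G$ has a zero at the origin of order at least

$$0+1+\dots+(J-1)=D(2D-1).$$

For $|\zeta|\le1/J$ all entries have modulus at most 1, so Hadamard's inequality gives $|G(\zeta)|\le J^D$. By the Schwarz lemma,

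$$|G(1/q)|\le J^D(J/q)^{D(2D-1)}=J^{2D^2}q^{-D(2D-1)}. \tag{2.2}$$

Let $b_j$ be the denominator of $\Psi(j/q)$. Multiply row $j$ by $b_j$, and multiply the columns of $y^i$ and $y^i\Psi$ by $q^i$. The matrix becomes integral and remains nonsingular. So (2.2) gives

$$1\le q^{D(D-1)}\,|G(1/q)|\prod_j b_j\le (J^2/q)^{D^2}\prod_jb_j=2^{-2D^2}\prod_jb_j .$$

There are $2D$ factors $b_j$, so one of them is at least $2^D$. ♢

The second lemma finds a short input that is generic for the whole tree.

**Lemma 2.2.** Under Assumption 2.1, consider a tree of depth at most $T$, which may use additional real constants. There is $u\in\mathbb N^s$ such that $z=\Gamma(u)=(c,t_0)$ has size at most $L_1$, and every test critical at $z$ satisfies:

(i) $P\circ\Gamma=0$ identically;

(ii) the function $t\mapsto F(c,t)$ has degree between $\delta$ and $2^T$.

**Proof.** Assumption (b) has two consequences. First, a nonzero polynomial in $c$ remains nonzero after composition with $\gamma$. Second, a nonzero $P$ with $P\circ\Gamma=0$ has degree at least $\delta$ in $t$. Indeed, for some $c$ in the open set the polynomial $P(c,\cdot)$ is nonzero, and it has at least $\delta$ roots.

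To each test with $F\ne0$ we attach a nonzero polynomial in $u$.

- If $P\circ\Gamma\ne0$, we take $P\circ\Gamma$.
- Otherwise we multiply the leading coefficient of $P$ in $t$ by the resultant $\mathrm{Res}_t(P,Q)$, and compose with $\gamma$. The resultant is nonzero because $P$ and $Q$ are coprime.

In both cases the degree is at most $d(2^T+2\cdot4^T)\le3d\,4^T$. There are fewer than $3^T$ tests, so the product of the attached polynomials has degree less than $d\,2^{6T}$. It is therefore nonzero at some $u\in\{1,\dots,d\,2^{6T}\}^s$. By (c), the size of $\Gamma(u)$ is at most $\ell+d(6T+\log d)\le L_1$.

A test critical at $z$ has $P(z)=0$, so it belongs to the second case. This proves (i). By the choice of $u$, the polynomial $P(c,\cdot)$ has degree at least $\delta$ and is coprime to $Q(c,\cdot)$. This proves (ii). ♢

The third lemma says that a run with short numbers is stable.

**Lemma 2.3.** Suppose that a run on $(c,t_0)$ has at most $T$ operations and that all its numbers have size at most $\sigma\in\mathbb N$. Put $\rho=2^{-7\sigma T}$. For complex $h$ with $|h|\le\rho$, perform the same arithmetic operations on $(c,t_0-h)$. Then no division by zero occurs, and every number changes by at most $2^{-\sigma-1}$.

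**Proof.** Let $M=2^\sigma$. Each number in the run has modulus at most $M$, and at least $1/M$ unless it is zero.

Suppose that two operands change by at most $e\le1/(2M)$. Their sum or difference changes by at most $2e$, and their product by at most $3Me$. A divisor keeps modulus at least $1/(2M)$, and

$$\Big|\frac{a'}{b'}-\frac ab\Big|=\frac{|a'b-ab'|}{|b|\,|b'|}\le 4M^3e.$$

By induction, all changes are at most $(4M^3)^T\rho\le2^{-2\sigma T}\le1/(2M)$. ♢

**Theorem 2.1.** Under Assumption 2.1, suppose that a tree of depth at most $T$ with size bound $S$ decides the threshold problem on all inputs. Then

$$\delta\le S\big(15\,T\,S(L_1)\big). \tag{2.3}$$

**Proof.** Take $z=(c,t_0)$ from Lemma 2.2. Put $\sigma=S(L_1)$ and $\rho=2^{-7\sigma T}$.

Fix the coin tosses and let $h\in[0,\rho]$ be rational. By Lemma 2.3, a test with nonzero value at $z$ has the same sign at $(c,t_0-h)$. A test of the zero function also keeps its outcome. Hence the two runs follow the same path up to the first test critical at $z$, or to a leaf if there is no such test.

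By (a), the correct answer is yes at $z$ and no at $(c,t_0-\rho)$. The two acceptance probabilities differ, so some run on $z$ meets a critical test. Fix this run, and let $F$ belong to its first critical test. Define

$$\Psi(y)=F(c,t_0-\rho y).$$

By Lemma 2.2, its degree $D$ satisfies $\delta\le D\le2^T$. Since $\Psi(0)=0$, Lemma 2.3 shows that $\Psi$ has no pole on the unit disc and that $|\Psi|\le1$ there. By Lemma 2.1, for some $1\le j\le2D$ the value of $F$ at

$$z'=\Big(c,\ t_0-\frac{\rho j}{16D^2}\Big)$$

has size at least $\delta$.

With the same coin tosses, the run on $z'$ reaches this test, so it contains this value. The size of $z'$ is at most

$$\sigma+(7\sigma T+2T+4)+1\le15\sigma T.$$

This gives (2.3). ♢

We now drop the size bound. For an integer polynomial $P$, let $\tau(P)$ be the least number of operations $+,-,\times$ that build $P$ from its variables and the constant 1.

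**Theorem 2.2.** Under Assumption 2.1, suppose that a tree of depth at most $T$ decides the threshold problem in one of the following ways:

(1) on all inputs, using additional real constants from a finite set $E$;

(2) without additional constants, on all inputs of size at most $15T2^T(L_1+1)$.

Then there is a nonzero $P\in\mathbb Z[\xi,c,t]$ with $\tau(P)=O(T)$ and $P(\xi,\Gamma(u))=0$ identically. The number of auxiliary variables $\xi$ and the implied constant depend only on $E$, which is empty in case (2).

**Proof.** Take $z=(c,t_0)$ from Lemma 2.2. We first find a test critical at $z$.

Case (1). Suppose there is none. There are finitely many runs on $z$, so by continuity each of them is also followed by $(c,t_0-h)$ for small rational $h>0$. This is impossible, because the correct answers differ.

Case (2). All numbers in runs on $z$ have size at most $\sigma=2^T(L_1+1)$. The proof of Theorem 2.1 finds a critical test using only the inputs $z$ and $(c,t_0-\rho)$. Both have size at most $15\sigma T$, so that argument applies.

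Let $A$ be the uncancelled numerator of the critical test. It is nonzero, it is computed by at most $4T$ ring operations, and $A\circ\Gamma=0$ by Lemma 2.2(i).

It remains to remove the constants, as in [6]. Write $\mathbb Q(E)=\mathbb Q(\xi)(\theta)$, where $\xi$ is a transcendence basis. Scale $\theta$ so that its monic minimal polynomial has coefficients in $\mathbb Z[\xi]$. The ring $\mathbb Z[\xi][\theta]$ is free of finite rank over $\mathbb Z[\xi]$, and every constant is a quotient of two of its elements.

Use these quotients when forming $A$, and compute coordinatewise in a basis. Each ring operation then costs $O(1)$ operations in $\mathbb Z[\xi,c,t]$. Since $\Gamma$ has rational coefficients, every coordinate of $A$ vanishes on $\Gamma$. Take a nonzero coordinate as $P$. ♢

## 3. The Test Problem

In this section we apply the two bounds to (1.2). Put $m=n-1$. The differences $u_i=x_i-x_{i+1}$ range over all of $\mathbb R^m$. The Hessian is singular everywhere, since $f$ is constant along $(1,\dots,1)^{\mathrm T}$.

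We begin with a fixed convex polynomial $\varphi$ of one variable and the function

$$f(x)=\sum_{i=1}^m\big[\varphi(u_i)-c_iu_i\big]. \tag{3.1}$$

For $\varphi(u)=u^2/2$ the minimum is $-\frac12\sum c_i^2$, and (1.3) takes $O(n)$ operations. The choice $\varphi(u)=u^2/2+u^4/12$ gives (1.2) with $\alpha_i=\beta_i=1$.

**Theorem 3.1.** Fix a convex $\varphi\in\mathbb Q[u]$ of degree $d>2$ and an integer $\nu\ge1$. Every tree with size bound $S(L)=(nL)^\nu$ that decides (1.3) for (3.1) on all rational $(c,t)$ has depth $2^{\Omega(n)}$.

**Proof.** Set

$$\gamma_i(u)=\varphi'(u_i),\qquad w(u)=\sum_i\big[\varphi(u_i)-u_i\varphi'(u_i)\big].$$

Assumption 2.1(a) follows from convexity, and (c) holds with $\ell=O(\log n)$.

For (b), take a complex disc on which $\varphi'(u)=c$ has $d-1$ distinct analytic solutions $U_1(c),\dots,U_{d-1}(c)$. Each choice $(j_1,\dots,j_m)$ gives an analytic function

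$$w\big(U_{j_1}(c_1),\dots,U_{j_m}(c_m)\big)$$

on the product of $m$ such discs. Its derivative in $c_i$ is $-U_{j_i}(c_i)$. So these functions are pairwise different, and their values are pairwise different on a nonempty open set. Thus (b) holds with $\delta=(d-1)^m$.

Theorem 2.1 now gives

$$(d-1)^{n-1}\le\Big(15\,nT\,\big(n(\ell+7d^2T)\big)^\nu\Big)^\nu .$$

The right side is bounded by a fixed polynomial in $n$ and $T$. Hence $T=2^{\Omega(n)}$. ♢

**Corollary 3.1.** None of the following has a strongly polynomial algorithm in the sense of Section 1, even with bounded-error randomization:

- the threshold problem for convex quartics;
- feasibility of systems of convex quadratic inequalities;
- second-order cone feasibility;
- semidefinite feasibility.

**Proof.** The first claim follows from Theorem 3.1. For $\alpha_i,\beta_i>0$, the minimum of (1.2) is at most $t$ if and only if the system

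$$u_i^2\le p_i,\qquad p_i^2\le q_i,\qquad \sum_i\Big(\frac{\beta_i}2p_i+\frac{\alpha_i}{12}q_i-c_iu_i\Big)\le t \tag{3.2}$$

is feasible. An inequality $u^2\le p$ is convex quadratic. It is equivalent both to $\|(2u,p-1)\|\le p+1$ and to $\begin{pmatrix}1&u\\u&p\end{pmatrix}\succeq0$. Each form of (3.2) is built from the data in strongly polynomial time. ♢

For a linear matrix inequality of order $N$ in a fixed number $m$ of variables, the bound of [9] is $N^{O(m)}$ operations on numbers of size $N^{O(m)}L$. In our model the exponent must indeed grow linearly with $m$.

**Corollary 3.2.** Fix integers $m,\nu\ge1$. Suppose that, for all large $N$, feasibility of such inequalities with rational data is decided by a tree of depth at most $N^\nu$ with size bound $N^\nu L$. Then $\nu\ge m/4$.

**Proof.** For symmetric $k\times k$ matrices $A_1,\dots,A_m$, let $V=\sum_i\lambda_{\max}(A_i)$. The condition $V\le t$ is the feasibility of $y_iI-A_i\succeq0$ and $t-\sum y_i\ge0$. This is an inequality of order $N=mk+1$.

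Define $\Gamma$ by $A_i=\lambda_iI-B_iB_i^{\mathrm T}$ and $w=\sum\lambda_i$, where $B_i$ is $k\times(k-1)$. Then (a) and (c) hold with $d=2$ and $\ell=\lceil\log N\rceil$.

Every singular complex symmetric matrix of order $k$ has the form $B_iB_i^{\mathrm T}$. So, on a fibre, $w$ takes every sum of one eigenvalue from each $A_i$. These $k^m$ sums are distinct near $A_i=k^{i-1}\mathrm{diag}(0,\dots,k-1)$. Thus (b) holds with $\delta=k^m$, and (2.3) gives $k^m=O(N^{4\nu})$. Let $k\to\infty$. ♢

From now on numbers of any size are allowed. We return to (1.2), with rational inputs $\alpha_i,\beta_i>0$, $c_i$ and $t$, and with $m=n-1$. Write

$$\psi_i(u)=\frac{\beta_i}2u^2+\frac{\alpha_i}{12}u^4-c_iu,$$

and let $u_i^*$ be its minimizer. In the variables $u_i$, the Moore–Penrose step for $f$ is the ordinary Newton step for each $\psi_i$. It gives the following exact method.

**Algorithm 3.1**

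Step 1. Given a bound $L\ge2$ on the input size, take the least $j$ with $2^j\ge C\,3^m mL$, where $C$ is a large absolute constant. Compute $\varepsilon=2^{-2^j}$ by repeated squaring.

Step 2. If $c_i=0$, set $v_i=0$. Otherwise find $v_i$ with $1\le v_i/u_i^*\le3/2$.

Step 3. For each $i$, repeat $v_i:=v_i-\psi_i'(v_i)/\psi_i''(v_i)$ a total of $j+1$ times.

Step 4. Answer yes if and only if $\sum_i\psi_i(v_i)\le t+\varepsilon/2$.

**Theorem 3.2.** Algorithm 3.1 decides (1.3) for (1.2) on inputs of size at most $L$, using $O(n(n+\log L))$ operations.

**Proof.** Each $u_i^*$ is a root of an integer cubic with coefficients of modulus $2^{O(L)}$. Hence $\min f-t$ has degree at most $3^m$. After multiplication by a positive integer bounded by $2^{O(mL)}$, it is an algebraic integer whose conjugates have modulus $2^{O(mL)}$. If it is nonzero, its norm has modulus at least 1. So either $\min f=t$ or $|\min f-t|\ge\varepsilon$, provided $C$ is large.

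A nonzero $|u_i^*|$ lies between $2^{-O(L)}$ and $2^{O(L)}$. A binary search on the exponent, followed by one bisection, carries out Step 2 in $O(\log L)$ operations.

By symmetry, assume $u_i^*>0$. For $v\ge u_i^*$, Taylor's formula shows that the next iterate $v^+$ satisfies

$$0\le v^+-u_i^*\le\frac{\alpha_iv}{\beta_i+\alpha_iv^2}(v-u_i^*)^2\le\frac{(v-u_i^*)^2}{u_i^*}.$$

The relative error is therefore at most $\varepsilon^2$ after Step 3, and

$$0\le\sum_i\psi_i(v_i)-\min f\le m2^{O(L)}\varepsilon^2\le\varepsilon/2.$$

So Step 4 is correct. Since $j=O(n+\log L)$, the operation count follows. ♢

To show that the dependence on $L$ cannot be removed, we use any one of three unproved hypotheses. The first two are from [15], and the first is Smale's fourth problem [5].

(H1) The number of distinct integer roots of a nonzero $P\in\mathbb Z[y]$ is bounded by a fixed polynomial in $\tau(P)$.

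(H2) There are no nonzero integers $M_k$ with $\tau(M_k\,k!)\le(\log k)^{O(1)}$.

(H3) For no fixed integer $b\geq 1$ do Boolean circuits of polynomial size factor $pq$ with probability tending to 1, where $p$ and $q$ are uniformly random primes with $k$ and $k^b$ bits.

**Theorem 3.3.** Suppose that at least one of (H1), (H2), (H3) holds. Then (1.3) for (1.2) cannot be decided in either of the following ways:

(1) on all inputs, by trees of depth $n^{O(1)}$ that may use real constants from one fixed finite set;

(2) for all $n,L\ge2$, on inputs of size at most $L$, by trees of depth at most $n^\nu(\log L)^{1-\eta}$, where $\nu,\eta>0$ are fixed.

**Proof.** We assume that such trees exist and refute all three hypotheses.

Define $\Gamma$ on the variables $(\alpha,\beta,u)$ by keeping $\alpha,\beta$ and setting

$$c_i=\beta_iu_i+\frac{\alpha_i}3u_i^3,\qquad t=\sum_i\psi_i(u_i).$$

Assumption 2.1 holds with $d=4$, $\ell=O(\log n)$ and $\delta=1$.

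In case (2), take an integer $\kappa\ge(\nu+1)/\eta$ and set $\log L=n^\kappa$. The depth is then at most $T=n^{\kappa-1}$, and $L\ge15T2^T(L_1+1)$ for large $n$.

In both cases Theorem 2.2 gives, for every large $m$, a nonzero integer polynomial $P(\xi,\alpha,\beta,c,t)$ with $\tau(P)=m^{O(1)}$ that vanishes on $\Gamma$. This is a polynomial identity. So $P$ vanishes whenever $t$ is a sum of critical values of the $\psi_i$, one for each $i$, even for nonconvex data.

We now substitute nonconvex data with integer critical points:

$$\alpha_i=12\lambda_i,\qquad \beta_i=-4\lambda_i(a_i^2+a_ib_i+b_i^2),\qquad c_i=-4\lambda_ia_ib_i(a_i+b_i).$$

Direct calculation gives

$$\psi_i'(u)=4\lambda_i(u-a_i)(u-b_i)(u+a_i+b_i),$$

$$\psi_i(b_i)-\psi_i(a_i)=\lambda_ih_i,\qquad h_i=(a_i+b_i)(a_i-b_i)^3 .$$

Substitute also $t=y+\sum_i\psi_i(a_i)$, and call the resulting integer polynomial $R(\xi,\lambda,a,b,y)$. The substitution reaches all complex data with every $\alpha_i\ne0$, so $R\ne0$. Moreover $s:=\tau(R)=m^{O(1)}$ and $\deg R\le2^s$.

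For every $e\in\{0,1\}^m$, the polynomial $R$ vanishes at

$$y=y_e:=\sum_ie_i\lambda_ih_i .$$

Since $y-y_e$ is monic in $y$, it divides $R$ over the integers.

Choose all variables independently and uniformly from $\{1,\dots,B\}$, where $B=2^{s+2m+5}$. We claim that the following hold together with positive probability:

(A) the value of $R$ is nonzero and the $2^m$ numbers $y_e$ are distinct;

(B) every prime $p\le2^{m/2-1}$ divides $W=R\prod_ih_i$.

By the Schwartz–Zippel lemma [18], a nonzero polynomial of degree $D$ vanishes at such a point with probability at most $D/B$. So (A) fails with probability at most $(2^s+5\cdot4^m)/B<1/4$.

For (B), fix $p$ and condition on $\xi,a,b$. We may assume that $p$ divides no $h_i$. If $\lambda$ and $y$ were exactly uniform modulo $p$, the $2^m$ events $p\mid y-y_e$ would have probability $1/p$ each and would be pairwise independent. By Chebyshev's inequality, the probability that none occurs would be at most $p/2^m$. The actual distribution changes this probability by at most $(m+1)p/B$. Summing over $p$, we find that (B) fails with probability at most

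$$2^{m-2}\Big(\frac1{2^m}+\frac{m+1}B\Big)<\frac12 .$$

This proves the claim. Fix a choice satisfying (A) and (B). Each chosen integer is built in $O(\log B)$ operations. By (A), every $h_i$ is nonzero. Hence $W\ne0$ and $\tau(W)=m^{O(1)}$.

If we leave $y$ free, $R$ becomes a nonzero polynomial with $2^m$ distinct integer roots and with $\tau=m^{O(1)}$. This refutes (H1).

Given a large $k$, take $m=2\lceil\log k\rceil+2$ and square $W$ a total of $\lceil\log k\rceil$ times. Every prime occurs in $k!$ with exponent less than $k$, so the result is a nonzero multiple of $k!$. This refutes (H2).

Finally, take $m=2k+2$. Every prime $p$ with $k$ bits divides $W$. For some fixed integer $b$ we have $\tau(W)\le k^{b-1}$, so $W$ has at most $2^{k^{b-1}}$ prime divisors. These form a vanishing fraction of the primes $q$ with $k^b$ bits. For every other such $q$ we have $\gcd(W,pq)=p$. A circuit of polynomial size computes $W$ modulo $pq$ and then this gcd. This refutes (H3). ♢

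**Corollary 3.3.** Under any one of (H1), (H2), (H3), none of the four problems in Corollary 3.1 is solvable in polynomial time in the real number model with order comparisons. In particular, each hypothesis implies $\mathrm P_{\mathbb R}\ne\mathrm{NP}_{\mathbb R}$.

**Proof.** A real machine has finitely many constants. By (3.2), a polynomial-time machine for any of the four problems would give trees as in Theorem 3.3(1). All four problems lie in $\mathrm{NP}_{\mathbb R}$, since a feasible point is a certificate. ♢

## 4. Concluding Remarks

In the four-operation model, no system of corrections turns Newton's method into a strongly polynomial exact method for convex quartics. This holds already for the test function of [1] with a linear term added. When long numbers are allowed, the logarithmic dependence on $L$ given by quadratic convergence cannot be lowered to $(\log L)^{1-\eta}$ at polynomial cost in $n$, under any one of (H1)–(H3).

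The results depend on the model. They do not cover rounding, access to numerators and denominators, or root extraction. With square and cube roots, Cardano's formula solves (1.2) directly, so a lower bound for such algorithms would need another family of problems.

We do not decide whether (1.3) or semidefinite feasibility is in polynomial time on a Turing machine. Nor do we obtain a superpolynomial bound for linear programming, whose optimal value is piecewise rational in the data.
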